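\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}
\newtheorem*{assumption*}{Standing Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\PT}{PT}
\DeclareMathOperator{\prox}{prox}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Short}{\mathsf{Short}}
\newcommand{\Nest}{\mathsf{Nest}}

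\title{Smoothness Restores Acceleration on Every Hadamard Manifold:\\ Curvature-Free Methods of All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative curvature obstructs acceleration in geodesically convex optimization. Under the usual smoothness assumption, no method of order $p$ converges faster than $N^{-p}$, up to logarithms, uniformly over Hadamard manifolds. We prove that this obstruction disappears when the higher covariant derivatives of the objective are bounded as well. A gradient method then attains the rate $N^{-2+o(1)}$ on every Hadamard manifold, with no curvature bound and with constants independent of the manifold and its dimension. A method of order $p$ attains $N^{-(3\bar p+1)/2+o(1)}$, where $\bar p$ is the smallest odd integer that is at least $p$. These are the Euclidean exponents, and they cannot be improved. Bounds on the derivatives up to order $m+2$ already give the same exponents up to $O_p(1/m)$. The proof rests on a straightening theorem for complete Riemannian manifolds: a smooth function can barely distinguish a broken geodesic from the straight one with the same net displacement, however large the curvature is.
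\end{abstract}

\section{Introduction}\label{sec:intro}

We study the oracle complexity of
\[
\min_{x\in\cM}f(x),
\]
where $\cM$ is a Hadamard manifold, $f$ is geodesically convex (g-convex), and a query returns the covariant derivatives of $f$ up to order $p\ge1$. In Euclidean space, accuracy $\epsilon$ costs $\Theta(\epsilon^{-2/(3p+1)})$ queries when the derivative of order $p+1$ is bounded \cite{Nes83,MS13,ASS19,CHJJS22,KG22}. If further derivatives are bounded, an even order $p$ does as well as $p+1$, up to a logarithm, and nothing more is gained \cite{Nes21b,Dorn26}. Accordingly, let $\bar p$ denote the smallest odd integer that is at least $p$.

Gutman and Lobo \cite{GL26} extend the Euclidean rates of every order to \emph{nonconvex} problems on manifolds. They contrast this with the g-convex case, where the Euclidean rate fails for $p=1$, and they leave the higher orders open. Their constants involve derivatives of the objective and also derivatives of a retraction, which carry the geometry. On a manifold, however, these two kinds of quantities are linked, because curvature is the failure of covariant derivatives to commute. This suggests a question:
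\begin{quote}
\emph{Can smoothness of the objective alone, with no bound on the geometry, bring back the Euclidean rates of convex optimization?}
\end{quote}
We show that it can, at every order and up to a factor $\epsilon^{-o(1)}$.

The known results point the other way. Hamilton and Moitra \cite{HM21} and Criscitiello and Boumal \cite{CB22,CB23} showed that negative curvature obstructs acceleration. In particular, if only the Hessian is bounded, a first-order guarantee that holds on all Hadamard manifolds cannot beat $\tilde\Omega(1/\epsilon)$ \cite[Theorem~7]{CB23}. Han \cite[Theorem~3.6]{Han26} proved the analogous bound $\tilde\Omega(\epsilon^{-1/p})$ for $p\ge2$. The accelerated methods of \cite{KY22,MP23,Han26} for g-convex objectives therefore assume a lower bound on the curvature, and their guarantees deteriorate with it. Curvature-free acceleration is available for horospherically convex objectives \cite{CK25,Han26}, but that is a strictly stronger notion of convexity. We keep ordinary g-convexity and ask only for more derivatives. Table~\ref{tab:rates} summarizes the outcome.

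\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\toprule
& Euclidean space & \multicolumn{2}{c}{Uniformly over Hadamard manifolds}\\
\cmidrule(lr){3-4}
Order & all $\nabla^kf$ bounded & $\nabla^{p+1}f$ bounded & all $\nabla^kf$ bounded (\textbf{this paper})\\
\midrule
$p=1$ & $\Theta(\epsilon^{-1/2})$ & $\tilde\Omega(\epsilon^{-1})$ \cite{CB23} & $\epsilon^{-1/2+o(1)}$\\
$p\ge2$ & $\tilde\Theta(\epsilon^{-2/(3\bar p+1)})$ \cite{Dorn26} & $\tilde\Omega(\epsilon^{-1/p})$ \cite{Han26} & $\epsilon^{-2/(3\bar p+1)+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Query complexity of g-convex minimization. In the last column the derivative bounds are needed only on a ball around a minimizer, and they may grow arbitrarily fast with $k$.}
\label{tab:rates}
\end{table}

More precisely, suppose that a minimizer lies within distance $R$ of the starting point and that $\|\nabla^{k+1}f\|_{op}\le L_k$ within distance $3R$ of it. Put $Q_k=L_kR^{k+1}/\epsilon$. For any $m\ge1$, our method makes
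\begin{equation}\label{eq:intro}
\zeta+\zeta^{\frac{\bar p+1}{3\bar p+1}}\,Q_{\bar p}^{\frac2{3\bar p+1}},
\qquad\text{where}\quad
\zeta:=\max\bigl\{1,\ Q_m^{1/m},\ Q_{m+1}^{1/(m+1)}\bigr\},
\end{equation}
queries, up to a subpolynomial factor. In earlier bounds the place of $\zeta$ is taken by $1+R\sqrt{|K_{\min}|}$, where $K_{\min}$ is a lower bound on the sectional curvature. Here $\zeta$ depends only on $R$, $\epsilon$ and the derivative bounds, and it grows like $\epsilon^{-1/m}$.

\subsection{Summary of Contributions \& Outline}

The argument has an algorithmic half and a geometric half. They meet in the notion of a \emph{flat radius}, a scale below which the proximal maps of $f$ resemble those of a Euclidean convex function.

\begin{itemize}
\item \underline{Algorithms} (Section~\ref{sec:alg}): We compute a long proximal step by running Nesterov's method in one tangent space, with shorter proximal steps in place of gradients. These are computed recursively in the same way. One scheme serves every order $p$, and Theorem~\ref{thm:alg} bounds its cost in terms of a flat radius. For $p=1$ it uses only gradients, exponential maps and parallel transports.

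\item \underline{Flatness from Smoothness} (Section~\ref{sec:geom}): We prove the Straightening Theorem (Theorem~\ref{thm:straight}), which needs neither convexity nor a sign on the curvature. It implies that the higher derivatives of $f$ determine a flat radius on their own (Theorem~\ref{thm:flat}).

\item \underline{Optimal Exponents} (Section~\ref{sec:rates}): Together these give our main result, Theorem~\ref{thm:main}. We deduce the exact complexity exponent at every order (Corollary~\ref{cor:exponent}) and accelerated linear rates under strong convexity (Corollary~\ref{cor:strong}).
\end{itemize}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:conclusion} states what remains open. Three auxiliary lemmas are proved in the appendices.

\section{Notation}\label{sec:notation}

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. We write $d$ for its distance, $\Ball(x,s)$ for closed balls, and $\PT_v$ for parallel transport along $t\mapsto\Exp_x(tv)$, $t\in[0,1]$. We use three standard facts \cite{Bac14}: balls are g-convex, the map $\Log_x=\Exp_x^{-1}$ is $1$-Lipschitz, and $\frac12d(x,\cdot)^2$ is $1$-strongly g-convex. There is no curvature-free Lipschitz bound for $\Exp_x$ itself.

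\subsection{Derivatives and Oracles}

The tensor $\nabla^kf$ is the $k$-th covariant derivative of $f$, and $\|\nabla^kf\|_{op}$ is its largest value on $k$ unit vectors. It need not be symmetric. Outside Section~\ref{sec:straight} we assume the following.

\begin{assumption*}
The manifold $\cM$ is Hadamard, $f\in C^\infty(\cM)$ is g-convex, and $f$ has a minimizer $x^*$ with $d(x_0,x^*)\le R$. Each constant $L_k>0$ that appears in a statement satisfies $\|\nabla^{k+1}f\|_{op}\le L_k$ on $U:=\Ball(x^*,3R)$.
\end{assumption*}

We write $f^*=f(x^*)$ and $Q_k=L_kR^{k+1}/\epsilon$. An order-$p$ query at $z$ returns $f(z),\nabla f(z),\dots,\nabla^pf(z)$. It determines the Taylor model $T_z(v)=\sum_{k=0}^p\nabla^kf(z)[v^{\otimes k}]/k!$ of $f\circ\Exp_z$. As usual, a method knows $\cM$, $R$, $\epsilon$ and the relevant $L_k$, and only queries are counted.

\subsection{Proximal Maps}

For $\lambda>0$, let $J_\lambda(x)$ be the minimizer of $\Psi(y)=f(y)+d(x,y)^2/(2\lambda)$. The \emph{proximal step} and its length are
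\[
V_\lambda(x)=\Log_xJ_\lambda(x),\qquad \delta_\lambda(x)=\|V_\lambda(x)\|.
\]
For a convex function $h$ on a Euclidean space, $\prox_{\lambda h}$ denotes the usual proximal map.

\begin{lemma}[Proximal Properties]\label{lem:prox}
Write $J=J_\lambda(x)$, $V=V_\lambda(x)$ and $\delta=\delta_\lambda(x)$.
\begin{enumerate}
\item $\lambda\grad f(J)=-\PT_VV$, and $J$ minimizes $f$ on $\Ball(x,\delta)$.
\item $\Psi(y)\ge\Psi(J)+d(y,J)^2/(2\lambda)$ for all $y$.
\item $J_\lambda$ is nonexpansive and fixes $x^*$. In particular, $\delta_\lambda$ is $2$-Lipschitz.
\item $\delta_\mu(x)\le\delta\le(\lambda/\mu)\delta_\mu(x)$ for $0<\mu\le\lambda$.
\item $\delta\le\lambda\|\grad f(x)\|$. If $x\in U$, then $\|V+\lambda\grad f(x)\|\le\lambda L_1\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items 1--3 are standard \cite[Section~2.2]{Bac14}. For item 4, let $\mu<\lambda$ and $b=\delta_\mu(x)$. Apply item 2 with parameter $\lambda$ at $J_\mu(x)$, and with parameter $\mu$ at $J$. Adding the two inequalities gives $(\delta^2-b^2)(\lambda-\mu)\ge(\delta-b)^2(\lambda+\mu)$, which implies $b\le\delta\le b\lambda/\mu$. For item 5, item 2 and convexity give $\delta^2/\lambda\le f(x)-f(J)\le\|\grad f(x)\|\delta$. If $x\in U$, then $J\in U$ by item 3, and the last claim follows from item 1 and the bound on the Hessian.
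\end{proof}

\section{Curvature-Free Theory, Part I: Algorithms}\label{sec:alg}

This section presents the method and analyzes it under a flatness condition, which Section~\ref{sec:geom} will verify. Fix the oracle order $p$ and an \emph{effective order} $q$. Either $q=p$, or $p$ is even and $q=p+1$. Constants called $c$ or $C$ in this section depend only on $p$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\alpha=\frac2{3q+1},\qquad \Lambda=16+Q_1+Q_q,\qquad D=\bigl\lceil\sqrt{\log_2\Lambda}\,\bigr\rceil+D_0,\\
K=2^D,\qquad B=\frac{K^2}{128},\qquad \tau=K^{-18},\qquad \sigma_j=2^{13j}K^{-16}\quad(0\le j\le D).
\end{gathered}
\end{equation}
Here $D_0$ is a sufficiently large integer depending only on $p$, so $K$ exceeds any constant that we need. The recursion will have depth $D$, and level $j$ will have relative accuracy $\sigma_j\le\sigma_D=K^{-3}$.

\begin{definition*}[Flat Pairs and Flat Radii]
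Let $\delta=\delta_\lambda(x)>0$ and $\rho=6\delta$. The pair $(x,\lambda)$ is flat if the following hold.
\begin{enumerate}
\item[(F1)] There is a convex function $h:\cT_x\cM\to\bbR$ such that, for all $\|v\|\le\rho$ and $\mu\in[\tau\lambda,\lambda]$,
\[
\bigl\|\PT_v^{-1}V_\mu(\Exp_xv)-\bigl(\prox_{\mu h}(v)-v\bigr)\bigr\|\le\tau\rho.
\]
\item[(F2)] If $\sigma\in[\tau,1]$ and $\|v-V_\lambda(x)\|\le\sigma\delta$, then $d(\Exp_xv,J_\lambda(x))\le6\sqrt\sigma\rho$.
\end{enumerate}
A number $r\in(0,R/K^8]$ is a flat radius if $(x,\lambda)$ is flat whenever
\begin{equation}\label{eq:range}
d(x,x^*)\le5R/2,\qquad 0<\lambda\le24rR/\epsilon,\qquad 0<6\delta_\lambda(x)\le K^6r.
\end{equation}
\end{definition*}

The function $h$ appears only in the analysis. Condition (F2) stands in for the missing Lipschitz bound on $\Exp_x$. For the rest of the section, $r$ is a flat radius. We first compute short proximal steps, then build long steps from short ones, and finally minimize $f$.

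\subsection{Short Proximal Steps}

A short step can be read off from Taylor models. When $p$ is even, convexity controls the first missing Taylor term, which is why the order $q=p+1$ is available. This is the mechanism behind the Euclidean superfast methods \cite{Nes21b,Dorn26}. The version we need is proved in Appendix~\ref{app:model}.

\begin{lemma}[Computable Model Error]\label{lem:model}
There are constants $c_1\in(0,1)$ and $C_1\ge1$ with the following property. If $d(z,x^*)\le11R/4$, then one query at $z$ determines a continuous function $E_z$ such that, for $\|v\|\le c_1R$ and $\varphi(t)=f(\Exp_z(tv))$,
\[
|\varphi(1)-T_z(v)|\le E_z(v)\le\frac18\int_0^1t\varphi''(t)\,dt+C_1L_q\|v\|^{q+1}.
\]
\end{lemma}

We measure the difficulty of a proximal step by $\omega(x,\lambda)=\lambda L_q\delta_\lambda(x)^{q-1}$. For $q=1$ this means $\lambda L_1$.

\begin{lemma}[Short Steps]\label{lem:short}
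There are a constant $c\in(0,1]$ and a procedure $\Short(x,\lambda)$ with the following property. Suppose that $d(x,x^*)\le5R/2$, $\lambda L_1\le\Lambda$ and $\delta:=\delta_\lambda(x)\le cR$. Then the procedure makes at most $CD^2$ queries, and it either reports failure or returns $v$ with $\|v-V_\lambda(x)\|\le\sigma_0\delta$. It does not fail if $\delta=0$ or $\omega(x,\lambda)\le c\sigma_0$.
\end{lemma}

\begin{proof}
Let $g=\grad f(x)$. If $g=0$, which is equivalent to $\delta=0$, return $0$. If $q=1$, return $-\lambda g$ when $\lambda L_1\le\sigma_0$ and fail otherwise. This is correct by Lemma~\ref{lem:prox}(5).

Now let $q\ge2$, and put
\[
c_2=\min\{c_1/4,\ 2^{-q-3}/C_1\},\qquad b=\min\bigl\{c_2R,\ (c_2/(\lambda L_q))^{1/(q-1)}\bigr\}.
\]
Fail if $\lambda\|g\|>(1+\Lambda)b$. Otherwise set $z_0=x$, and let $z_{k+1}$ minimize
\[
y\mapsto(T_{z_k}+E_{z_k})(\Log_{z_k}y)+d(x,y)^2/(2\lambda)\quad\text{over }\Ball(x,b).
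\]
Let $\bar y$ minimize $\Psi$ over this ball. Put $\Gamma_k=\Psi(z_k)-\Psi(\bar y)$ and $v=\Log_{z_k}\bar y$, and let $\varphi$ and $\psi$ be the restrictions of $f$ and $\Psi$ to $t\mapsto\Exp_{z_k}(tv)$. Since $\psi''\ge\varphi''+\|v\|^2/\lambda$ and $\psi'(1)\le0$,
\begin{equation}\label{eq:gap}
\int_0^1t\varphi''\,dt+\frac{\|v\|^2}{2\lambda}\le\int_0^1t\psi''\,dt=\psi'(1)+\Gamma_k\le\Gamma_k.
\end{equation}
The minimized function lies above $\Psi$, and at $\bar y$ it exceeds $\Psi$ by at most $2E_{z_k}(v)$. As $\|v\|\le2b$, Lemma~\ref{lem:model} and \eqref{eq:gap} give
\[
\Gamma_{k+1}\le2E_{z_k}(v)\le\Gamma_k/4+2C_1L_q(2b)^{q-1}\cdot2\lambda\Gamma_k\le\Gamma_k/2.
\]
Let $b'=\min\{b,\delta\}$. Then $d(x,\bar y)\le b'$, and $\lambda\|g\|\le(1+\Lambda)b'$ by the initial test and Lemma~\ref{lem:prox}(5). Hence $\Gamma_0\le\|g\|b'\le(1+\Lambda)b'^2/\lambda$. After $k=\lceil\log_2(2(1+\Lambda)/\sigma_0^2)\rceil\le CD^2$ steps, \eqref{eq:gap} gives $d(z_k,\bar y)\le\sigma_0b'$.

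Return $\Log_xz_k$ if $d(x,z_k)\le b/2$, and fail otherwise. In the first case $\bar y$ is interior to the ball, so $\bar y=J_\lambda(x)$, and the output is accurate because $\Log_x$ is $1$-Lipschitz. Both tests are passed if $\delta\le b/4$, so $c=4^{-q}c_2$ works.
\end{proof}

\subsection{Long Proximal Steps}

Accelerating an inexact proximal map is a familiar idea \cite{Gul92,LMH15,FGKS15}. We apply it recursively, so that each level has the small condition number $B$ and can tolerate the error in (F1).

Given a vector field $g$ on a Euclidean space, a \emph{round} from $w$ consists of $K$ steps of Nesterov's method. It starts with $w_0=z_0=w$, computes
\begin{equation}\label{eq:round}
y_k=\tfrac{k-1}{k+1}w_{k-1}+\tfrac2{k+1}z_{k-1},\qquad
z_k=z_{k-1}-\tfrac k8g(y_k),\qquad
w_k=\tfrac{k-1}{k+1}w_{k-1}+\tfrac2{k+1}z_k,
\end{equation}
and returns $w_K$. The following estimate is of a standard kind \cite{SLB11}. We prove it in Appendix~\ref{app:round}.

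\begin{lemma}[Inexact Round]\label{lem:round}
Let $\phi$ be $(1/B)$-strongly convex, with $2$-Lipschitz gradient and minimizer $w^*$. Suppose that $\|w-w^*\|\le\Delta$, and that $\|g(y)-\nabla\phi(y)\|\le\Delta/K^2$ whenever $\|y-w^*\|\le2\Delta$. Then a round from $w$ satisfies
\[
\max_k\|y_k-w^*\|\le2\Delta,\qquad \|w_K-w^*\|\le\Delta/2,\qquad \sum_{k=1}^Kk^2\|g(y_k)\|^2\le256\Delta^2.
\]
\end{lemma}

\begin{algorithm}[Nested Proximal Step, $\Nest_j(x,\lambda)$]\label{alg:nest}\hfill
\begin{enumerate}
\item Run $\Short(x,\lambda)$. If it succeeds, return its output.
\item Otherwise put $\lambda'=\lambda/(B+1)$, and define on $\cT_x\cM$ the vector field
\[
g(y)=y/B-\PT_y^{-1}\Nest_{j-1}(\Exp_xy,\lambda').
\]
\item Start from $w=0$ and perform $\log_2(1/\sigma_{j-1})-11$ rounds \eqref{eq:round}, each time replacing $w$ by the output. Return $(1+1/B)w$.
\end{enumerate}
\end{algorithm}

We call a triple $(j,x,\lambda)$ with $0\le j\le D$ \emph{admissible} if
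\begin{equation}\label{eq:adm}
\begin{gathered}
\lambda\le24rR/\epsilon,\qquad \delta_\lambda(x)\le6\cdot18^{D-j}r,\\
d(x,x^*)\le2R+(D-j)K^6r,\qquad \omega(x,\lambda)\le c\sigma_0K^j.
\end{gathered}
\end{equation}
Note that $36\cdot18^D\le K^6$ and $K^6r\le R/K^2$. An admissible triple therefore satisfies the hypotheses of Lemma~\ref{lem:short}, and it satisfies \eqref{eq:range} unless $\delta_\lambda(x)=0$.

\begin{proposition}[Long Steps]\label{prop:long}
If $(j,x,\lambda)$ is admissible, then $\Nest_j(x,\lambda)$ returns $v$ with $\|v-V_\lambda(x)\|\le\sigma_j\delta_\lambda(x)$. It makes at most $(CD)^D(1+\omega(x,\lambda)^\alpha)$ queries.
\end{proposition}

\begin{proof}
We use induction on $j$. If $\Short$ succeeds, as it does for $j=0$, both claims follow from Lemma~\ref{lem:short}. Suppose that it fails. Write $\delta=\delta_\lambda(x)>0$, $\rho=6\delta$, $\omega=\omega(x,\lambda)$ and $\sigma=\sigma_{j-1}$.

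\emph{Recursive calls.} Let $\|y\|\le\rho$ and $x'=\Exp_xy$. Items 3 and 4 of Lemma~\ref{lem:prox} give $\delta_{\lambda'}(x')\le\delta+2\rho\le18\delta$. Hence $\omega(x',\lambda')\le18^{q-1}\omega/B\le\omega/K$. Since $\rho\le K^6r$, the triple $(j-1,x',\lambda')$ is admissible. By induction, $y/B-g(y)$ approximates
\[
W(y):=\PT_y^{-1}V_{\lambda'}(x')
\]
with error at most $\sigma\|W(y)\|$.

\emph{Accuracy.} Take $h$ from (F1) and define
\[
\phi(y)=\frac{\|y\|^2}{2B}+\min_w\Bigl\{\lambda'h(w)+\frac12\|w-y\|^2\Bigr\},
\qquad \nabla\phi(y)=\frac yB+y-\prox_{\lambda'h}(y).
\]
This function is $(1/B)$-strongly convex and has $2$-Lipschitz gradient. Let $v^*=\prox_{\lambda h}(0)$ and $w^*=\frac B{B+1}v^*$. Then $(w^*-v^*)/\lambda'=-v^*/\lambda\in\partial h(v^*)$, so $\prox_{\lambda'h}(w^*)=v^*$ and $\nabla\phi(w^*)=0$. By (F1) with $\mu=\lambda$,
\begin{equation}\label{eq:vstar}
\|v^*-V_\lambda(x)\|\le\tau\rho,\qquad\text{and so}\qquad\|w^*\|\le2\delta.
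\end{equation}
By (F1) with $\mu=\lambda'$, we have $\|y/B-W(y)-\nabla\phi(y)\|\le\tau\rho$ for $\|y\|\le\rho$. Since $\tau\le\sigma/B$, such $y$ satisfy
\begin{equation}\label{eq:noise}
\|g(y)-\nabla\phi(y)\|\le\tau\rho+\sigma\Bigl(\|\nabla\phi(y)\|+\frac\rho B+\tau\rho\Bigr)\le2\sigma\|y-w^*\|+\frac{2304\,\sigma\delta}{K^2}.
\end{equation}
Number the rounds $t=0,1,\dots$ and put $\Delta_t=2^{1-t}\delta$. Every round that is performed has $\Delta_t\ge2^{13}\sigma\delta$. If $\|y-w^*\|\le2\Delta_t$, then $\|y\|\le\rho$, and each of the last two terms in \eqref{eq:noise} is at most $\Delta_t/(2K^2)$. Thus Lemma~\ref{lem:round} applies to the rounds in turn, with $\Delta=\Delta_t$. At the end $\|w-w^*\|\le2^{12}\sigma\delta$. By \eqref{eq:vstar}, the error of the output is at most
\[
(1+1/B)2^{12}\sigma\delta+\tau\rho\le2^{13}\sigma\delta=\sigma_j\delta.
\]

\emph{Cost.} Consider one round. Let $\delta_k=\|W(y_k)\|$, and let $\omega_k=\lambda'L_q\delta_k^{q-1}$ be the difficulty of its $k$-th call. We have $\delta_k\le2\|g(y_k)\|+2\rho/B$, so Lemma~\ref{lem:round} gives $\sum_kk^2\delta_k^2\le C\delta^2$. Put $\beta=(q-1)\alpha$. Then $0\le\beta<2/3$ and $1-3\beta/2=2\alpha$. By H\"older's inequality, or trivially if $\beta=0$,
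\[
\sum_{k=1}^K\delta_k^\beta\le\Bigl(\sum_{k=1}^Kk^2\delta_k^2\Bigr)^{\beta/2}\Bigl(\sum_{k=1}^Kk^{-\frac{2\beta}{2-\beta}}\Bigr)^{1-\beta/2}\le C\delta^\beta K^{2\alpha}.
\]
Since $\lambda'\le128\lambda/K^2$, it follows that $\sum_k\omega_k^\alpha\le C_2\omega^\alpha$ for a constant $C_2\ge1$.

We claim that an admissible call at level $j$ runs $\Short$ at most $1+K(32C_2D)^j\hat\omega^\alpha$ times, where $\hat\omega=\omega/(c\sigma_0)$. This is clear if the first run succeeds. Otherwise $\hat\omega>1$, and there are at most $16D$ rounds. By induction the count is at most
\[
1+16DK+16DC_2\cdot K(32C_2D)^{j-1}\hat\omega^\alpha\le1+K(32C_2D)^j\hat\omega^\alpha.
\]
Each run makes at most $CD^2$ queries, and fixed powers of $K=2^D$ are absorbed in $(CD)^D$.
\end{proof}

\subsection{Convergence Guarantees}

The outer loop uses no momentum. It takes proximal steps of length about $r$, as in ball-oracle methods \cite{CJJ20}, and then shrinks the step length to refine the output.

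\begin{algorithm}[Outer Loop]\label{alg:outer}
Let $n_1=\lceil(4R/r)\ln\Lambda\rceil$, $n_2=n_1+\lceil\log_2(2\Lambda)\rceil$ and $s_k=2^{-\max\{0,k-n_1\}}r$. For $k=0,\dots,n_2-1$:
\begin{enumerate}
\item For $i=\lceil\log_2(48\Lambda)\rceil,\dots,1,0$, put $\lambda=2^{-i}\cdot24s_kR/\epsilon$ and $v=\Nest_D(x_k,\lambda)$. Leave this loop as soon as $\|v\|\ge2s_k$.
\item Set $x_{k+1}=\Exp_{x_k}v$, using the last $v$ computed.
\end{enumerate}
Return $x_{n_2}$.
\end{algorithm}

\begin{theorem}[Complexity Given a Flat Radius]\label{thm:alg}
If $r$ is a flat radius, then Algorithm~\ref{alg:outer} returns a point with $f(x_{n_2})-f^*\le\epsilon$. The number of order-$p$ queries is at most
\[
(CD)^D\,\frac Rr\Bigl(1+\bigl(Q_q(r/R)^q\bigr)^\alpha\Bigr).
\]
\end{theorem}

\begin{proof}
Consider iteration $k$, and assume that $d(x_k,x^*)\le2R$. Then $\|\grad f(x_k)\|\le2L_1R$, so the first value of $\lambda$ has $\delta_\lambda(x_k)\le s_k$ by Lemma~\ref{lem:prox}(5). Any value with $\delta_\lambda(x_k)\le6s_k$ gives an admissible call, because
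\begin{equation}\label{eq:root}
\omega(x_k,\lambda)\le24\cdot6^{q-1}Q_q(r/R)^q\le\Lambda\le c\,2^{D(D-16)}=c\sigma_0K^D.
\end{equation}
If the inner loop continues, then $\|v\|<2s_k$, so $\delta_\lambda(x_k)\le3s_k$, and $\delta_{2\lambda}(x_k)\le6s_k$ by Lemma~\ref{lem:prox}(4). Hence all calls are admissible.

Let $y_{k+1}=J_\lambda(x_k)$ for the last $\lambda$. By (F2), or trivially if $\delta_\lambda(x_k)=0$,
\begin{equation}\label{eq:close}
d(x_{k+1},y_{k+1})\le216K^{-3/2}s_k\le s_k/K\le s_{k+1}/2.
\end{equation}
Since $d(y_{k+1},x^*)\le d(x_k,x^*)$, iteration $k$ increases the distance to $x^*$ by at most $s_k/K$. Moreover, $\sum_ks_k\le7R\ln\Lambda\le KR$. By induction, all $x_k$ and $y_k$ lie in $\Ball(x^*,2R)$.

Put $y_0=x_0$ and $e_k=f(y_k)-f^*$, so that $e_0\le L_1R^2/2\le\Lambda\epsilon/2$. Suppose first that iteration $k$ ends with $\|v\|\ge2s_k$. Then $\delta_\lambda(x_k)\ge s_k$, so $f(y_{k+1})$ is at most the minimum of $f$ on $\Ball(x_k,s_k)$. Because $d(x_k,y_k)\le s_k/2$, this ball contains the point at fraction $s_k/(4R)$ of the geodesic from $y_k$ to $x^*$. Otherwise the iteration ends with $i=0$, and $e_{k+1}\le2R\|\grad f(y_{k+1})\|\le12Rs_k/\lambda=\epsilon/2$. In both cases
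\[
e_{k+1}\le\max\bigl\{\epsilon/2,\ (1-s_k/(4R))e_k\bigr\}.
\]
Thus $e_k\le\epsilon/2$ for all $k\ge n_1$. The function $f$ is $2L_1R$-Lipschitz on $\Ball(x^*,2R)$, and $s_{n_2}\le R/(2\Lambda)$. So \eqref{eq:close} gives $f(x_{n_2})\le f(y_{n_2})+\epsilon/2\le f^*+\epsilon$.

There are at most $C(R/r)\ln^2\Lambda\le CD^4R/r$ calls to $\Nest_D$. Proposition~\ref{prop:long} and \eqref{eq:root} bound the cost of each.
\end{proof}

\section{Curvature-Free Theory, Part II: Flatness from Smoothness}\label{sec:geom}

We now obtain a flat radius from the derivatives of $f$. The difficulty is that the manifold itself need not look Euclidean at that scale. Two broken geodesics with the same net displacement may end as far apart as their lengths allow. We show first that a smooth function hardly notices this, and then use that fact to construct the convex function in (F1).

\subsection{The Straightening Theorem}\label{sec:straight}

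In this subsection $\cM$ is any complete Riemannian manifold of dimension $n$, and $f\in C^\infty(\cM)$ is arbitrary. We work on the orthonormal frame bundle \cite[Chapters~III--IV]{KN63}. A frame is a linear isometry $u:\bbR^n\to\cT_x\cM$, and $\pi(u)=x$ is its base point. For $a\in\bbR^n$, let $X_a$ be the vector field whose flow parallel transports $u$ along $t\mapsto\Exp_x(t\,ua)$. It depends linearly on $a$. We write $u\cdot a$ for its flow at time one. Thus $u\cdot a_1\cdots a_k$ is the frame at the end of a broken geodesic with steps $a_1,\dots,a_k$.

Let $F=f\circ\pi$. Differentiating in parallel frames shows that $X_{a_1}\cdots X_{a_k}F(u)$ is the value of $\nabla^kf$ on the vectors $ua_i$. Hence
\begin{equation}\label{eq:words}
|X_{a_1}\cdots X_{a_k}F(u)|\le\|\nabla^kf(\pi(u))\|_{op}\,\|a_1\|\cdots\|a_k\|.
\end{equation}
Because Hessians are symmetric, $[X_a,X_b]$ annihilates every function of the base point. It is therefore tangent to the fibers of $\pi$, which are compact. So \emph{the flow of $[X_a,X_b]$ exists for all time and never moves the base point}.

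This flow rotates the frame at a speed given by the curvature, which we cannot bound. Its effect on the derivatives of $F$, however, is controlled by \eqref{eq:words}. Our plan is to use it to imitate a broken geodesic, as far as $f$ can tell, while staying close to a straight one.

Fix $m\ge1$ and $a_1,\dots,a_4\in\bbR^n$ of norm at most $\rho$. Let $\cA$ be the algebra of polynomials in noncommuting letters $e_1,\dots,e_4$, modulo words of length greater than $m$. A polynomial acts on functions of the frame through the substitution $e_i\mapsto X_{a_i}$. An element of $\cA$ acts through its representative of degree at most $m$. A \emph{move of size $S$} is a polynomial of one of the forms
\[
\sum_it_ie_i\quad\text{with }\sum_i|t_i|\le S,\qquad\qquad t[e_i,e_j]\quad\text{with }2|t|\le S^2.
\]
Each move acts as a vector field, and to \emph{perform} it is to follow its flow for unit time. Our first lemma is a truncated Chen--Fliess expansion \cite{Chen57,Fli81}.

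\begin{lemma}[Expansion Along Moves]\label{lem:chen}
Let $u'$ be obtained from $u$ by performing moves $Y_1,\dots,Y_\nu$ of size $S$, in this order. Suppose that $\|\nabla^{m+1}f\|_{op}\le L_m$ and $\|\nabla^{m+2}f\|_{op}\le L_{m+1}$ at all base points visited. Then, with the product computed in $\cA$,
\[
\bigl|F(u')-(e^{Y_1}\cdots e^{Y_\nu})F(u)\bigr|\le e^\nu\bigl(L_m(S\rho)^{m+1}+L_{m+1}(S\rho)^{m+2}\bigr).
\]
\end{lemma}

\begin{proof}
Let $u(t)$, $0\le t\le\nu$, be the trajectory, and put $Y(t)=Y_i$ on $[i-1,i)$. Every smooth function $G$ satisfies
\[
G(u(t))=G(u)+\int_0^t(Y(t')G)(u(t'))\,dt'.
\]
Apply this identity to $F$. Apply it again to each resulting integrand $Y(t_k)\cdots Y(t_1)F$, where $t_k\le\dots\le t_1$, as long as the polynomial $Y(t_k)\cdots Y(t_1)$ has degree at most $m$. The terms evaluated at $u$ come from the part of degree at most $m$ of
\[
\sum_{k\ge0}\ \int_{0\le t_k\le\dots\le t_1\le\nu}Y(t_k)\cdots Y(t_1)\,dt=e^{Y_1}\cdots e^{Y_\nu}.
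\]
In each remaining integrand the polynomial is homogeneous of degree $\ell\in\{m+1,m+2\}$, and the absolute values of its coefficients sum to at most $S^\ell$. By \eqref{eq:words}, that integrand is at most $L_{\ell-1}(S\rho)^\ell$ in absolute value. The domains of integration have total volume at most $\sum_k\nu^k/k!=e^\nu$.
\end{proof}

The second lemma is algebraic. The discrepancy between a broken and a straight path consists of Lie brackets, and the innermost part of every bracket is some $[e_i,e_j]$. We can enlarge that part and shrink all the others. Appendix~\ref{app:comm} gives the details.

\begin{lemma}[Short Commutators]\label{lem:comm}
There is $\nu=\nu(m)$ and an identity in $\cA$, valid for all $\theta>0$, of the form
\[
e^{e_1}e^{e_2}e^{e_3}e^{e_4}=e^{e_1+e_2+e_3+e_4}\,e^{Y_1}\cdots e^{Y_\nu}.
\]
Each $Y_k$ is either $\pm\theta e_i$ or $t_k(\theta)[e_i,e_j]$, where $t_k$ is a Laurent polynomial depending only on $m$ and $k$.
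\end{lemma}

\begin{theorem}[Straightening]\label{thm:straight}
For every $m\ge1$ there is a constant $A_0=A_0(m)$ with the following property. Let $u$ be a frame on a complete Riemannian manifold, and suppose that $\|\nabla^{m+1}f\|_{op}\le L_m$ and $\|\nabla^{m+2}f\|_{op}\le L_{m+1}$ on $\Ball(\pi(u),5\rho)$. Given $a_1,\dots,a_4$ of norm at most $\rho$, let
\[
y=\pi(u\cdot a_1\cdot a_2\cdot a_3\cdot a_4),\qquad y'=\pi\bigl(u\cdot(a_1+a_2+a_3+a_4)\bigr).
\]
Then for every $\vartheta\in(0,1/2]$ there is a point $z$ with
\[
d(z,y')\le\vartheta\rho,\qquad |f(z)-f(y)|\le\vartheta^{-A_0}\bigl(L_m\rho^{m+1}+L_{m+1}\rho^{m+2}\bigr).
\]
\end{theorem}

\begin{proof}
Take $\theta=\vartheta/(\nu+1)$ in Lemma~\ref{lem:comm}. Starting from $u$, the moves on the left side of the identity lead to a frame over $y$. Let $z$ be the base point reached by the moves on the right side. The first of these reaches $y'$. Each later one shifts the base point by at most $\theta\rho$, since the bracket moves do not shift it at all. Thus $d(z,y')\le\vartheta\rho$, and both trajectories stay over $\Ball(\pi(u),5\rho)$.

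All the moves have size $S=\vartheta^{-A}$ for some $A$ depending only on $m$. By Lemma~\ref{lem:chen}, $f(y)$ and $f(z)$ are both within $e^{\nu+4}S^{m+2}(L_m\rho^{m+1}+L_{m+1}\rho^{m+2})$ of the same number. As $\vartheta\le1/2$, a power of $1/\vartheta$ absorbs the constants.
\end{proof}

The estimate involves neither the curvature nor the dimension. It also involves no derivative of $f$ of order $m$ or less. This matters for acceleration, where the quadratic term $L_1\rho^2$ is far larger than the errors we can afford.

\subsection{A Convex Function on the Tangent Space}

We return to the Standing Assumption and the parameters \eqref{eq:params}. Any two of the proximal points in (F1) are joined by a broken geodesic with four steps. Straightening it will show that their values and gradients nearly satisfy the Euclidean subgradient inequality.

\begin{theorem}[Flat Radius]\label{thm:flat}
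For every $m\ge1$ there is $A=A(m)\ge8$ such that $r=R/(\zeta K^A)$ is a flat radius, where $\zeta$ is defined in \eqref{eq:intro}.
\end{theorem}

\begin{proof}
Let $(x,\lambda)$ satisfy \eqref{eq:range}, and put $\delta=\delta_\lambda(x)$ and $\rho=6\delta$. Since $\rho\le R/K^2$, we have $\Ball(x,19\rho)\subseteq U$. We may therefore apply Theorem~\ref{thm:straight} at any frame over $\Ball(x,4\rho)$, with steps of norm at most $3\rho$ and with $\vartheta=\tau^4$. The error in the function value is then at most
\[
\cE:=\tau^{-4A_0}\,3^{m+2}\bigl(L_m\rho^{m+1}+L_{m+1}\rho^{m+2}\bigr).
\]
For $k\in\{m,m+1\}$, \eqref{eq:range} and $Q_k\le\zeta^k$ give
\[
\lambda L_k\rho^{k-1}\le24K^{6(k-1)}Q_k(r/R)^k\le24K^{-A}.
\]
Since $\tau=K^{-18}$, we can choose $A$ depending only on $m$ so that
\begin{equation}\label{eq:small}
\lambda\cE\le\tau^2\rho^2/2.
\end{equation}
Fix a frame $u$ at $x$, and use it to identify $\cT_x\cM$ with $\bbR^n$.

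\emph{Proof of (F1).} Let $i$ range over all pairs $(v_i,\mu_i)$ with $\|v_i\|\le\rho$ and $\mu_i\in[\tau\lambda,\lambda]$. Define
\[
W_i=\PT_{v_i}^{-1}V_{\mu_i}(\Exp_xv_i),\qquad u_i=u\cdot v_i\cdot W_i,\qquad w_i=v_i+W_i,\qquad g_i=-W_i/\mu_i.
\]
Let $x_i=\pi(u_i)=J_{\mu_i}(\Exp_xv_i)$. By Lemma~\ref{lem:prox}, we have $\|W_i\|\le3\rho$ and $\grad f(x_i)=u_ig_i$. In particular, $x_i\in\Ball(x,4\rho)$ and $\|g_i\|\le3\rho/(\tau\lambda)$.

For any two indices $i$ and $j$,
\[
u_i=u_j\cdot(-W_j)\cdot(-v_j)\cdot v_i\cdot W_i,
\]
and these four steps sum to $w_i-w_j$. Theorem~\ref{thm:straight} gives a point $z$ within $3\tau^4\rho$ of $\Exp_{x_j}(u_j(w_i-w_j))$ such that $f(z)\le f(x_i)+\cE$. Now $f(z)\ge f(x_j)+\ip{\grad f(x_j)}{\Log_{x_j}z}$ by convexity, and $\Log_{x_j}$ is $1$-Lipschitz. Therefore
\begin{equation}\label{eq:interp}
f(x_i)\ge f(x_j)+\ip{g_j}{w_i-w_j}-\eta,\qquad \eta:=\frac{9\tau^3\rho^2}\lambda+\cE\le\frac{\tau^2\rho^2}\lambda.
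\end{equation}
Define
\[
h(w)=\sup_j\bigl\{f(x_j)+\ip{g_j}{w-w_j}\bigr\}.
\]
This function is convex, and it is finite because the data are bounded. By \eqref{eq:interp}, $h(w_i)\le f(x_i)+\eta$. Hence $h(w)\ge h(w_i)+\ip{g_i}{w-w_i}-\eta$ for every $w$. Take $w=\prox_{\mu_ih}(v_i)$, for which also $h(w_i)\ge h(w)+\ip{v_i-w}{w_i-w}/\mu_i$. Since $g_i=(v_i-w_i)/\mu_i$, adding the two inequalities gives
\[
\|w-w_i\|^2\le\mu_i\eta\le\tau^2\rho^2.
\]
This is (F1).

\emph{Proof of (F2).} Write $V=V_\lambda(x)$ and $J=J_\lambda(x)$, and suppose that $\|v-V\|\le\sigma\delta$. From the frame $u\cdot v$, the steps $-v,V,0,0$ lead to a frame over $J$. Theorem~\ref{thm:straight} gives a point $z$ with
\[
d(z,\Exp_xv)\le\|V-v\|+3\tau^4\rho\le2\sigma\rho,\qquad f(z)\le f(J)+\cE.
\]
Then $d(x,z)\le\delta+3\sigma\rho$. By Lemma~\ref{lem:prox}(2) and \eqref{eq:small},
\[
d(z,J)^2\le2\lambda\cE+(\delta+3\sigma\rho)^2-\delta^2\le16\sigma\rho^2.
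\]
Thus $d(\Exp_xv,J)\le2\sigma\rho+4\sqrt\sigma\rho\le6\sqrt\sigma\rho$.
\end{proof}

\subsection{Relation to Earlier Analyses}

The accelerated g-convex methods of \cite{KY22,MP23,Han26} compare tangent spaces through curvature-dependent distortion inequalities. The analysis of \cite{GL26} bounds the derivatives of a pullback by a chain rule, which brings in the derivatives of the retraction. Both approaches control the geometry first and the objective second. We never estimate the derivatives of $\Exp_x$, and we do not claim that $f\circ\Exp_x$ is convex. We compare only proximal maps, which are insensitive to the small displacement in Theorem~\ref{thm:straight}.

It is classical that conditions on high covariant derivatives force rigidity. For instance, a Riemannian curvature tensor with a vanishing covariant derivative of some order is already parallel \cite{NO62,Tan72}. In optimization, Criscitiello and Boumal \cite[Proposition~55]{CB23} observe that a $C^3$ g-convex function on hyperbolic space has zero gradient wherever its Hessian vanishes. Theorem~\ref{thm:straight} is a quantitative statement in this spirit. Its tools come from geometric control theory: the Chen--Fliess series, and the use of a large flow in a free direction together with small flows in costly ones \cite{Jur97}. To our knowledge, neither the theorem nor its use for acceleration has appeared before.

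\section{Curvature-Free Theory, Part III: Optimal Exponents}\label{sec:rates}

We now combine the two halves, and then show that the resulting exponents are the best possible.

\begin{theorem}[Curvature-Free Acceleration]\label{thm:main}
Let $p,m\ge1$. Let $q=p$, or let $p$ be even and $q=p+1$. There is a deterministic order-$p$ method that, on every Hadamard manifold and for every $f$ satisfying the Standing Assumption, finds $x$ with $f(x)-f^*\le\epsilon$ using at most
\[
\exp\bigl(C\sqrt{\ln\Lambda}\,\ln\ln\Lambda\bigr)\Bigl(\zeta+\zeta^{\frac{q+1}{3q+1}}Q_q^{\frac2{3q+1}}\Bigr)
\]
queries. Here $\Lambda=16+Q_1+Q_q$ and $\zeta=\max\{1,Q_m^{1/m},Q_{m+1}^{1/(m+1)}\}$, and $C$ depends only on $p$ and $m$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:alg} with the flat radius of Theorem~\ref{thm:flat}. The number of queries is at most $(CD)^DK^A(\zeta+\zeta^{1-q\alpha}Q_q^\alpha)$. It remains to note that $1-q\alpha=(q+1)/(3q+1)$, that $K=2^D$, and that $D\le C\sqrt{\ln\Lambda}$.
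\end{proof}

Fix $R$ and $L_1,\dots,L_{m+1}$ with $m\ge\bar p$, and take $q=\bar p$. As $\epsilon\to0$, the bound becomes
\begin{equation}\label{eq:finite}
\epsilon^{-\gamma(p,m)-o(1)},\qquad \gamma(p,m):=\frac{2+(\bar p+1)/m}{3\bar p+1}.
\end{equation}
For gradient methods this is $\epsilon^{-1/2-1/(2m)-o(1)}$. So every $m\ge2$ breaks the $1/\epsilon$ barrier. Letting $m$ grow gives the exact exponent.

\begin{corollary}[The Exponents Are Euclidean]\label{cor:exponent}
Fix $p\ge1$, $R>0$ and any positive sequence $L_1,L_2,\dots$. Let $N_p(\epsilon)$ be the least number of queries with which a deterministic order-$p$ method can guarantee accuracy $\epsilon$ on all Hadamard manifolds, for all $f$ that satisfy the Standing Assumption with these constants. Then
\[
\lim_{\epsilon\to0}\frac{\ln N_p(\epsilon)}{\ln(1/\epsilon)}=\frac2{3\bar p+1}.
\]
The limit is the same if only Euclidean spaces are allowed.
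\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:finite}, because $m$ is arbitrary. For the lower bound we recall the Euclidean chain of \cite{ASS19,Nes21a} and check that it belongs to our class. By scaling we may take $R=1$. Let $q=\bar p$, and consider a method that makes $N\ge1$ queries in $\bbR^{3N+1}$ with $x_0=0$. Regard its output as query number $N+1$.

For orthonormal vectors $b_1,\dots,b_{2N}$, put $\xi_i=\ip{b_i}x$, $\xi_{2N+1}=0$ and $t=(2N)^{-3/2}$, and define
\[
P(x)=\frac1{q+1}\sum_{i=1}^{2N}(\xi_i-\xi_{i+1})^{q+1}-t^q\xi_1.
\]
Since $q$ is odd, $P$ is a convex polynomial. Its derivatives of order at least two are bounded on $\Ball(0,4)$ by a constant depending only on $q$, and those of order above $q+1$ vanish. Writing $\xi_1=\sum_i(\xi_i-\xi_{i+1})$ shows that $P$ is separable in the differences. It is minimized when they all equal $t$, which happens at a point of norm at most one. So a fixed positive multiple of $P$ lies in the class.

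Choose $b_i$ orthogonal to $b_1,\dots,b_{i-1}$ and to the first $\min\{i,N+1\}$ queries. At query $i$ we then have $\xi_j=0$ for $j\ge i$, so the derivatives of $P$ up to order $q$ depend only on $b_1,\dots,b_i$. The choices can therefore be made one after another. At the output at least $N$ of the differences vanish, so the error in $P$ is at least $Nt^{q+1}/2=\Omega(N^{-(3q+1)/2})$.
\end{proof}

The obstructions of \cite{HM21,CB22,Han26} were stated for strongly g-convex functions. Smoothness removes them in that setting too.

\begin{corollary}[Accelerated Linear Rates]\label{cor:strong}
Let $m\ge\bar p$. Suppose that $f$ is $\mu$-strongly g-convex on $U$, and that $L_kR^{k-1}\le\kappa\mu$ for $1\le k\le m+1$. Then, for every $j\ge1$, an order-$p$ method finds $x$ with $d(x,x^*)\le2^{-j}R$ using $j\,\kappa^{\gamma(p,m)+o(1)}$ queries. The term $o(1)$ tends to zero as $\kappa\to\infty$, uniformly over Hadamard manifolds. For $p=1$ the bound is $j\,\kappa^{1/2+1/(2m)+o(1)}$.
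\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\epsilon=\mu R^2/8$, so that $Q_k\le8\kappa$. The output lies in $U$, and by strong convexity it is within $R/2$ of $x^*$. The hypotheses remain true with $R/2$ in place of $R$, so we may restart $j$ times.
\end{proof}

\section{Conclusion and Open Directions}\label{sec:conclusion}

For objectives with bounded covariant derivatives, g-convex optimization over all Hadamard manifolds has the same complexity exponent as Euclidean convex optimization, at every order. Curvature can raise that exponent only along families of problems in which some derivative of the objective grows without bound. The content of the result is its uniformity. On a single manifold of moderate curvature, the existing curvature-dependent bounds can be smaller than ours, and our constants are far from practical. Three questions remain open.

\begin{itemize}
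\item \emph{Finite smoothness.} We do not know whether the loss $O_p(1/m)$ in \eqref{eq:finite} is necessary for large $m$. Nor do we know whether the subpolynomial factor, or the use of $L_{m+1}$ alongside $L_m$, can be avoided.
\item \emph{Implementation for $p\ge2$.} The gradient method is explicit, but for higher orders our bounds count only queries. The subproblems in Lemma~\ref{lem:short} would need an efficient solver.
\item \emph{Smoothness along geodesics.} Theorem~\ref{thm:straight} uses the full tensors $\nabla^kf$. Bounds on the derivatives of $f$ along geodesics control only their symmetric parts, and it is open whether such bounds suffice.
\end{itemize}

\appendix

\section{Appendix to Section~\ref{sec:alg}}

\subsection{Proof of Computable Model Error (Lemma~\ref{lem:model})}\label{app:model}

Put $\ell=L_q\|v\|^{q+1}$. If $q=p$, take $E_z(v)=\ell$ and $c_1=1/4$, and apply Taylor's theorem.

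Now let $p$ be even and $q=p+1$. Let $S=\sum_{k=2}^p|\varphi^{(k)}(0)|$, which the query determines, and let $P$ be the Taylor polynomial of $\varphi''$ at $0$ of degree $p-2$. All norms on polynomials of this degree are equivalent, so $S\le C_3\int_0^1t|P(t)|\,dt$ for a constant $C_3\ge1$. Set
\[
H=9C_3,\qquad c_1=1/(4H),\qquad E=E_z(v)=S/H+2H\ell.
\]
For $|t|\le H$ the geodesic stays in $U$, so $|\varphi^{(p+2)}(t)|\le\ell$. Since $p-1$ is odd, convexity and Taylor's theorem give
\[
0\le\varphi''(\pm H)\le SH^{p-2}\pm\frac{\varphi^{(p+1)}(0)}{(p-1)!}H^{p-1}+\ell H^p.
\]
Hence $|\varphi^{(p+1)}(0)|/(p-1)!\le S/H+H\ell$, and therefore $|\varphi''-P|\le E$ on $[0,1]$. Integrating twice gives $|\varphi(1)-T_z(v)|\le E$. Since $\varphi''\ge0$, we also get $S\le C_3(I+E)$, where $I=\int_0^1t\varphi''\,dt$. Thus $E\le(I+E)/9+2H\ell$, that is, $E\le I/8+9H\ell/4$. \qed

\subsection{Proof of Inexact Round (Lemma~\ref{lem:round})}\label{app:round}

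Put $a_k=k/8$, $A_k=k(k+1)/16$ and $g_k=g(y_k)$. Then $A_kw_k=A_{k-1}w_{k-1}+a_kz_k$ and $w_k-y_k=-(a_k^2/A_k)g_k$, where $a_k^2/A_k\le1/4$. Use smoothness to bound $\phi(w_k)$ by the linearization of $\phi$ at $y_k$ plus $\|w_k-y_k\|^2$. Then use convexity to bound that linearization at $w_{k-1}$ and at $w^*$. With $\phi^*=\phi(w^*)$, this gives
\[
A_k(\phi(w_k)-\phi^*)\le A_{k-1}(\phi(w_{k-1})-\phi^*)+a_k\ip{\nabla\phi(y_k)}{z_k-w^*}+\tfrac14a_k^2\|g_k\|^2.
\]
We also have
\[
\tfrac12\|z_k-w^*\|^2=\tfrac12\|z_{k-1}-w^*\|^2-a_k\ip{g_k}{z_k-w^*}-\tfrac12a_k^2\|g_k\|^2.
\]
Adding these and summing over the steps yields
\begin{equation}\label{eq:potential}
A_k(\phi(w_k)-\phi^*)+\tfrac12\|z_k-w^*\|^2+\tfrac14\sum_{i=1}^ka_i^2\|g_i\|^2
\le\tfrac12\Delta^2+\sum_{i=1}^ka_i\|g_i-\nabla\phi(y_i)\|\,\|z_i-w^*\|.
\end{equation}
Suppose that $z_0,\dots,z_{k-1}$ lie within $2\Delta$ of $w^*$. Then so do $y_1,\dots,y_k$, which are convex combinations of them. Let $Z=\max_{i\le k}\|z_i-w^*\|$. Since $A_K\le K^2/8$, the right side of \eqref{eq:potential} is at most $\Delta^2/2+\Delta Z/8$ at every index up to $k$. Hence $Z^2\le\Delta^2+\Delta Z/4$, which gives $Z\le2\Delta$.

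By induction this holds up to $k=K$, where the right side of \eqref{eq:potential} is at most $\Delta^2$. It follows that $\sum_kk^2\|g_k\|^2\le256\Delta^2$. Strong convexity gives $\|w_K-w^*\|^2\le2B\Delta^2/A_K\le\Delta^2/4$. \qed

\section{Appendix to Section~\ref{sec:geom}}

\subsection{Proof of Short Commutators (Lemma~\ref{lem:comm})}\label{app:comm}

We work in $\cA$ with coefficients in $\bbR[\theta,\theta^{-1}]$. Let $G=e^{e_1}e^{e_2}e^{e_3}e^{e_4}$. For $k=2,\dots,m+1$ we construct a product $P_k$ of the form on the right side of the lemma, such that $P_k^{-1}G-1$ has no terms of degree below $k$. Then $P_{m+1}=G$, as required. We start with $P_2=e^{e_1+e_2+e_3+e_4}$.

Suppose that $P_k$ is given, with $k\le m$. By the Baker--Campbell--Hausdorff formula, $P_k^{-1}G$ is the exponential of a Lie polynomial, and this polynomial has no terms of degree below $k$. Nested brackets span the Lie polynomials of degree $k$. So there are Laurent polynomials $\beta_I$, indexed by $I=(i_1,\dots,i_k)$, with
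\[
P_k^{-1}G=1+\sum_I\beta_Ie_I+(\text{degree}>k),\qquad e_I=[e_{i_1},[\dots,[e_{i_{k-1}},e_{i_k}]\dots]].
\]
If $g=1+a+\cdots$ and $h=1+b+\cdots$, where $a$ and $b$ are the homogeneous terms of lowest positive degree, then the group commutator $(g,h)=ghg^{-1}h^{-1}$ equals $1+[a,b]$ plus terms of higher degree. Consequently,
\[
G_I:=\Bigl(e^{\theta e_{i_1}},\bigl(\dots,\bigl(e^{\theta e_{i_{k-2}}},\,e^{\beta_I\theta^{2-k}[e_{i_{k-1}},e_{i_k}]}\bigr)\dots\bigr)\Bigr)=1+\beta_Ie_I+(\text{degree}>k).
\]
For $k=2$ this means $G_I=e^{\beta_Ie_I}$. Each $G_I$ is a product of factors of the two permitted kinds. Hence $P_{k+1}=P_k\prod_IG_I$, with the product taken in any order, completes the induction. \qed

\end{document}
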